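\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\R{\mathcal{R}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\def\DR{\mathbf{D}_\R}
\def\DO{\mathbf{D}_\O}
\def\inc{\mathrm{inc}}
\def\im{\mathrm{i}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sufficient conditions for convex co-design in multi-hop\\
control networks: short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multi-hop Control Network, a SISO plant and its controller exchange data through two networks whose link weights can be designed together with the controller. Smarra, D'Innocenzo and Di Benedetto stated that optimal deadbeat co-design under overshoot and data rate bounds is a polynomial optimization problem, and gave conditions for convexity. We give short proofs that the problem is polynomial, that it is convex when each network has a single delay, and that both parts of their relaxation are convex under link rate bounds, if the controller numerator has one free coefficient, the weights are positive and different delays do not merge. Their reduction for node rate bounds cannot be proved as stated: we give two counterexamples. We prove it under stronger assumptions, namely a spanning tree condition on both networks and a condition on the sensing delays or on the unstable poles.
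\end{abstract}

\section{Introduction}

A Multi-hop Control Network (MCN) closes a feedback loop over wireless relay nodes. When a sample travels along several routes and the nodes combine the copies linearly, the network behaves as a finite impulse response filter. The scheduling fixes the delays of this filter and the link weights fix its coefficients. The weights also determine how many bits have to be sent, so that transient performance and bandwidth are coupled.

A formal model of MCNs was given in \cite{Alur}. It was extended to weighted multi-path routing in \cite{DDS}, where cancelations between network zeros and plant poles are identified as an obstacle to stabilization. Co-design under packet losses, in a different model, is studied in \cite{DDD}. Our subject is the main result of \cite{SDD}, which concerns the minimization of the $\mathcal L_2$ tracking error of a deadbeat loop. It is spread over several propositions, and we know of no proof other than the original one. Writing $s$ for the degree of the free part of the controller numerator and $r$ for the number of unstable plant poles, it asserts the following.
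\begin{enumerate}
\item[A)] The problem is polynomial \cite[Props.~1--4]{SDD}.
\item[B)] It is convex if each network has one delay \cite[Prop.~6]{SDD}.
\item[C)] With link rate bounds, $s=0$, positive weights and no merging of different delays, a two-part relaxation consists of a convex problem and a linear one \cite[Prop.~7]{SDD}.
\item[D)] With node rate bounds and $s=0$, the same holds on every topology, with the filter coefficients as variables \cite[Prop.~9]{SDD}.
\item[E)] In case D, the relaxation is equivalent to the original problem if the sensing network has at least $r+1$ delays \cite[Prop.~10]{SDD}.
\end{enumerate}

In this paper we prove A, B and C in full. We prove D on every topology as a statement about free filter coefficients. However, these coefficients need not come from any weights, contrary to \cite[Lemma~8]{SDD}, and \emph{E is false}, even on networks that can produce all their filters. We therefore prove E only under stronger assumptions: both networks have the tree property of Definition~\ref{defStruct}, and either $r+1$ of the sensing delays are consecutive or the unstable poles are real and positive. The NP-hardness mentioned in \cite{SDD} is that of polynomial optimization as a class. We make no hardness claim for the co-design problem itself.

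The proofs are short for two reasons. First, the controller numerator and the actuation network enter the closed loop only through their product $f$. In terms of $f$ the cost is a squared Euclidean distance and the overshoot bounds define a polyhedron, so one observation replaces the separate coefficient expansions of \cite{SDD}. Second, all weights are given by explicit formulas, and no counting of free variables is needed. No result of \cite{SDD} is used.

The ingredients have precedents. Deadbeat design by polynomial equations in the delay operator was developed by Ku\v{c}era \cite{K74,K80}, and optimizing over the closed loop response is the standard route to convexity \cite{BB}. The closed loop formula and the substitution in Lemma~\ref{lemLinks} correspond to equations (10) and (17) of \cite{SDD}. The rescaling in Lemma~\ref{lemNodes} is familiar from neural networks \cite{NSS}, and the real root obstruction in Example~\ref{exSeries} is known for linear convolutional networks \cite{KMMT}.

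Sections \ref{secModel} and \ref{secRate} recall the dynamics and the data rates. Section~\ref{secCoDesign} contains the proofs, followed by the counterexamples.

\section{Model of the MCN}\label{secModel}

We write the model of \cite{SDD} in the delay variable $x=z^{-1}$. All polynomials are real.

\begin{definition}
A \emph{network} is an acyclic directed graph $(V,E)$ with a source $\sigma$ and a sink $\tau\ne\sigma$, in which every node and link lies on a $\sigma$--$\tau$ path. The scheduling assigns a positive integer delay $d(\rho)$ to each such path $\rho$. Let $\mathbf D$ be the set of these delays, $D=\max\mathbf D$, and $L=\mathrm{span}\{x^d:d\in\mathbf D\}$. Weights $W\colon E\to\mathbb R$ produce the \emph{filter}
\[
\sum_{\rho}W(\rho)\,x^{d(\rho)}=\sum_{d\in\mathbf D}\gamma(d)\,x^d\in L,
\]
where $W(\rho)$ is the product of the weights along $\rho$.
\end{definition}

The rule that determines $d(\rho)$ matters only in the examples. There all links share one time slot per frame, and $d(\rho)$ is then the number of links of $\rho$ \cite{DDS}.

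A MCN has a controllability (actuation) network $G_\R$ with filter $g$, placed between the controller and the plant input $u$. It also has an observability (sensing) network $G_\O$ with filter $h$, which feeds back the plant output $y$. Subscripts $\R,\O$ distinguish their data. The sampled plant, of order $n$, and the controller are
\begin{equation}\label{eqPC}
P=\frac{B}{MA},\qquad C=\frac{MN}{(1-x)K}.
\end{equation}
Here $B\neq0$, $B(0)=0$ and $\deg B\le n$. The polynomials $A$ and $M$ are the products of $1-px$ over the $r$ poles with $|p|\ge1$ and over the $n-r$ remaining poles, respectively. The designer chooses
\[
N=d_s+\dots+d_0x^s,\qquad K=1+c_{m-1}x+\dots+c_0x^m,
\]
where $m+1=s+n-r+D_\R+D_\O$. We denote the coefficient vectors by $\mathbf d$ and $\mathbf c$. The hypothesis $|\mathbf d|=1$ of \cite{SDD} means $s=0$.

\section{Data rates of links and nodes}\label{secRate}

The \emph{gain} $\alpha_v$ of a node, or $\alpha_e$ of a link, is the total weight of the paths that start at $\sigma$ and end with it. Let $\inc(v)$ be the set of links entering $v$. By acyclicity, the gains are the unique solution of $\alpha_\sigma=1$ and
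\begin{equation}\label{eqGain}
\alpha_{(v,v')}=\alpha_vW(v,v'),\quad
\alpha_v=\sum_{e\in\inc(v)}\alpha_e\ \ (v\ne\sigma).
\end{equation}
Note that $\alpha_\tau$ is the value of the filter at $x=1$.

In \emph{computational model 1} rates are attached to links, and we put $I=E$. In \emph{computational model 2} they are attached to transmitting nodes, and we put $I=V\setminus\{\tau\}$. The rate of $j\in I$ is
\[
R_j=\Delta^{-1}\left\lceil\log_2\frac{q\,|\alpha_j|}{\min_{j'\in I}|\alpha_{j'}|}\right\rceil ,
\]
where $\Delta$ is the slot duration and $q$ is the range of the quantizer divided by its step. It is defined only if the minimum is nonzero. With $\kappa_j=2^{\lfloor\Delta\bar R_j\rfloor}/q$, the bounds $R_j\le\bar R_j$ read
\begin{equation}\label{eqRate}
0<|\alpha_j|\le\kappa_j|\alpha_{j'}|\qquad\text{for all }j,j'\in I.
\end{equation}
Equal nonzero gains minimize all the rates at once. We assume that they satisfy \eqref{eqRate}, i.e.\ that all $\kappa_j\ge1$, since otherwise no design is feasible.

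\section{The co-design problem}\label{secCoDesign}

\subsection{Controller and weights for a fixed scheduling}

Put
\[
f=Ng,\qquad Q=(1-x)A,\qquad l=n+s+D_\R .
\]
By \eqref{eqPC}, the transfer functions from the reference to $y$ and to $u$ are $Bf/(QK+Bfh)$ and $MAf/(QK+Bfh)$. Only stable poles have been canceled, and the deadbeat condition is
\begin{equation}\label{eqDead}
QK+Bfh=1 .
\end{equation}
By scaling, we take the reference to be the unit step. Under \eqref{eqDead} the responses are then
\begin{equation}\label{eqResp}
\sum_{k\ge0}y(k)x^k=\frac{Bf}{1-x},\qquad
\sum_{k\ge0}u(k)x^k=\frac{MAf}{1-x}.
\end{equation}
We use \eqref{eqResp} to define $y$ and $u$ for every $f$ of degree at most $s+D_\R$. They are \emph{linear in $f$}, and they are constant for $k\ge l$ because both numerators have degree at most $l$. Hence zero steady state error and the overshoot bounds say that $f$ belongs to the polyhedron
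\begin{align*}
\F=\{f:\ &y(l)=1,\quad |y(k)-1|\le\overline O_y,\\
&|u(k)-u(l)|\le\overline O_u\quad(0\le k\le l)\}.
\end{align*}
(A bound on $|u(k)|$ can be used instead, with no change below.) On $\F$ the squared $\mathcal L_2$ norm of the error is
\[
J(f)=\sum_{k=0}^{l}\big(y(k)-1\big)^2 .
\]
The linear map $f\mapsto(y(0),\dots,y(l))$ is injective, so $J$ is a strictly convex quadratic function that tends to infinity with $f$.

\begin{problem}\label{probFull}
Minimize $J(f)$ over $\mathbf c,\mathbf d,W_\R,W_\O$, subject to $f\in\F$, to \eqref{eqDead}, and to \eqref{eqRate} in both networks.
\end{problem}

\begin{remark}
This is Problem 1 of \cite{SDD}, with two details made precise. Equation \eqref{eqDead} is their equation (9), whose right side has to be $z^{m+r+1}$ for the degrees to agree. The equation $y(l)=1$ expresses their requirement of zero steady state error, without which the $\mathcal L_2$ norm is infinite. It has to be written separately, because \eqref{eqDead} only gives $y(l)h(1)=1$.
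\end{remark}

\begin{proposition}[Claim A]\label{propPoly}
In both computational models, Problem~\ref{probFull} is a polynomial optimization problem in $\mathbf c,\mathbf d,W_\R,W_\O$. Its cost and overshoot constraints involve only $\mathbf d$ and $W_\R$.
\end{proposition}
\begin{proof}
The gains and the coefficients of $g,h$ are polynomials in the weights. Substitute them in $J(Ng)$, in the linear conditions defining $\F$, in the coefficients of \eqref{eqDead}, and in the squares of the inequalities \eqref{eqRate}.
\end{proof}

Convexity will come from the following structural properties.

\begin{definition}\label{defStruct}
A network is \emph{separated} if, for each $e\in\inc(\tau)$, all $\sigma$--$\tau$ paths ending with $e$ have the same delay $d(e)$. It has the \emph{tree property} if $V\setminus\{\tau\}$ has a spanning tree directed away from $\sigma$ such that each $d\in\mathbf D$ is the delay of a tree path from $\sigma$ followed by one link into $\tau$.
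\end{definition}

The no-merging condition (16) of \cite{SDD} requires all paths through a given node other than $\sigma,\tau$ to have the same delay, so it implies separation. A separated network has the tree property, with any spanning tree directed away from $\sigma$.

\begin{lemma}\label{lemLinks}
The map $W\mapsto\boldsymbol\alpha=(\alpha_e)_{e\in E}$ is a bijection of $(0,\infty)^E$ onto itself. The filter of a separated network is $\sum_{e\in\inc(\tau)}\alpha_ex^{d(e)}$.
\end{lemma}
\begin{proof}
Positive link gains determine positive node gains by the second equation in \eqref{eqGain}. The first then holds exactly for $W(v,v')=\alpha_{(v,v')}/\alpha_v$. For the filter, group the paths by their last link.
\end{proof}

\begin{proposition}[Claim B]\label{propSingle}
If $|\DR|=|\DO|=1$, then in both computational models Problem~\ref{probFull} reduces to a convex quadratic program in $\mathbf c,\mathbf d$.
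\end{proposition}
\begin{proof}
Both filters are multiples of monomials. In a feasible design $h(1)=1$, and the factor $g(1)$ can be moved into $N$. So we may fix $g=x^{D_\R}$ and $h=x^{D_\O}$, provided that $\alpha_\tau=1$ can be obtained with equal gains on $I$. In model~1, take all $\alpha_e=1/|\inc(\tau)|$ in Lemma~\ref{lemLinks}. In model~2, take $W(v,v')=1/|\inc(v')|$, which makes every node gain $1$. With $g,h$ fixed, $f$ is linear in $\mathbf d$ and \eqref{eqDead} is a linear system in $\mathbf c,\mathbf d$.
\end{proof}

For networks with several delays, \cite{SDD} splits the design in two.

\begin{problem}\label{probSplit}
\emph{First part:} minimize $J(f)$ over $\mathbf d,W_\R$, subject to $f\in\F$ and to \eqref{eqRate} in $G_\R$. \emph{Second part:} for the optimal $f$, find $\mathbf c,W_\O$ that satisfy \eqref{eqDead} and \eqref{eqRate} in $G_\O$.
\end{problem}

The first part is obtained by dropping constraints from Problem~\ref{probFull}. Its value is therefore a lower bound, and a solution of both parts is optimal for Problem~\ref{probFull}.

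\textbf{Computational model 1:} The link gains serve as variables.

\begin{proposition}[Claim C]\label{propModelOne}
In model 1, let $s=0$, let the weights be restricted to positive values, and let both networks be separated. Then the first part of Problem~\ref{probSplit} is a convex quadratic program in $\boldsymbol\alpha_\R$, and the second is a system of linear equations and inequalities in $\mathbf c,\boldsymbol\alpha_\O$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lemLinks} we can replace the weights by positive link gains, in which $g$, $h$ and \eqref{eqRate} are linear. It remains to remove the scalar $N$. Dividing $\boldsymbol\alpha_\R$ by $g(1)>0$ and multiplying $N$ by $g(1)$ preserves $f$ and \eqref{eqRate}. As $y(l)=B(1)Ng(1)$ must equal $1$, we may thus fix $N=1/B(1)$ (if $B(1)=0$, then $\F$ is empty). Now $f$ is linear in $\boldsymbol\alpha_\R$, and for fixed $f$ equation \eqref{eqDead} is linear in $\mathbf c,\boldsymbol\alpha_\O$.
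\end{proof}

In these programs $\alpha_e>0$ can be replaced by $\alpha_e\ge0$. Indeed, one zero gain would force all gains of that network to vanish, contradicting $y(l)=1$ or $h(1)=1$.

\textbf{Computational model 2:} Call an element of $L$ \emph{realizable} if it is the filter of some weights for which the node rates are defined, i.e.\ $\alpha_v\ne0$ for all $v\ne\tau$.

\begin{lemma}\label{lemNodes}
(i) In any network, a realizable filter can be produced with $\alpha_v=1$ for all $v\neq\tau$, hence at minimal rates. (ii) Under the tree property, every element of $L$ is realizable.
\end{lemma}
\begin{proof}
(i) Put $\lambda_v=\alpha_v$ for $v\ne\tau$ and $\lambda_\tau=1$. Replace $W(v,v')$ by $W(v,v')\lambda_v/\lambda_{v'}$. The factors telescope, so the weight of each path from $\sigma$ to $v$ is divided by $\lambda_v$.

(ii) Give the tree links weight $1$. For each $d\in\mathbf D$, choose a path as in Definition~\ref{defStruct} and give its last link weight $\gamma(d)$. These links are distinct, since such a path is determined by its last link. Give all other links weight $0$. Then $\alpha_v=1$ for $v\ne\tau$, and the filter is $\sum_d\gamma(d)x^d$.
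\end{proof}

\begin{proposition}[Claim D]\label{propModelTwo}
In model 2, let $s=0$, and take the filter coefficients and node gains as independent variables in place of the weights, as in \cite{SDD}. On every topology, the first part of Problem~\ref{probSplit} becomes the convex quadratic program
\begin{equation}\label{eqQP}
\min\{J(g):g\in\F\cap L_\R\},
\end{equation}
and the second a linear system in $\mathbf c,\boldsymbol\gamma_\O$. A solution can be implemented by weights satisfying \eqref{eqRate} if and only if its two filters are realizable. This is always the case if both networks have the tree property.
\end{proposition}
\begin{proof}
Unit gains satisfy \eqref{eqRate}. Since $L_\R$ is a linear space, the scalar $N$ can be absorbed into $g$, so that $f=g$. For fixed $f$, \eqref{eqDead} is linear in $K,h$. The last two assertions are Lemma~\ref{lemNodes}.
\end{proof}

\begin{proposition}[Claim E, corrected]\label{propEquiv}
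In model 2, let $s=0$ and let both networks have the tree property. Assume that
\begin{enumerate}
\item[(a)] $\DO$ contains $r+1$ consecutive integers, or
\item[(b)] $|\DO|\ge r+1$ and the unstable poles are real and positive.
\end{enumerate}
Then Problems \ref{probFull} and \ref{probSplit} have the same optimal solutions. If Problem~\ref{probFull} is feasible, its infimum is $J(f^*)$, where $f^*$ is the unique minimizer of \eqref{eqQP}, and it is attained if and only if $Bf^*$ is coprime to $Q$.
\end{proposition}
\begin{proof}
First, $L_\O$ contains a representative of every class in the $(r+1)$-dimensional space $\mathbb R[x]/(Q)$. In case (a), this holds because $1,\dots,x^r$ is a basis and $x$ is invertible modulo $Q$. In case (b), $Q$ has $r+1$ positive roots, counted with multiplicity. By Descartes' rule of signs, a nonzero polynomial with at most $r+1$ terms has at most $r$ such roots. So any $r+1$ distinct powers of $x$ form a basis.

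Next, \eqref{eqDead} can be solved for $K$ exactly when $Q$ divides $1-Bfh$. Indeed, the quotient has constant term $1$ and degree at most $l+D_\O-(r+1)=m$. Hence a suitable $h\in L_\O$ exists exactly when $Bf$ is invertible modulo $Q$. By Lemma~\ref{lemNodes}, the polynomials $f$ of the feasible designs of Problem~\ref{probFull} therefore form the set
\[
S=\{f\in\F\cap L_\R:\ Bf\text{ is coprime to }Q\}.
\]

If $S$ is empty, neither problem has a solution. Otherwise take $\bar f\in S$ and put $f_t=(1-t)f^*+t\bar f$. At each root of $Q$, the value of $Bf_t$ is affine in $t$ and nonzero at $t=1$. So $f_t\in S$ for all but finitely many $t\in[0,1]$, and $\inf_SJ=J(f^*)$. By uniqueness of $f^*$, the optimal designs are the feasible designs with $f=f^*$. These are the solutions of Problem~\ref{probSplit}, and they exist exactly when $f^*\in S$.
\end{proof}

\subsection{Counterexamples for the computational model 2}

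Both examples satisfy the hypotheses $s=0$ and $|\DO|\ge r+1$ of \cite[Prop.~10]{SDD}. The plant is $\ddot y+y=u$, sampled with a zero-order hold at period $\pi/2$. This gives
\[
B=x+x^2,\qquad A=1+x^2,\qquad M=1,\qquad r=2,
\]
and $Q$ has the simple roots $1,\pm\im$. We take one slot per frame, and $\overline O_u=\overline O_y=10$, which every response exhibited below satisfies. Let $[k_1,\dots,k_j]$ be the network made of parallel paths with $k_1,\dots,k_j$ links. It is separated, so it has the tree property.

\begin{example}[The tree property cannot be omitted]\label{exSeries}
Let $G_\O=[1,2,3]$, so that (a) holds, and let $G_\R$ consist of two copies of $[1,2]$ in series. Then $\DR=\{2,3,4\}$, but for all weights
\[
f=x^2(a+bx)(a'+b'x)
\]
with real $a,b,a',b'$. Thus $f/x^2$ has nonnegative discriminant. This already refutes \cite[Lemma~8]{SDD}, according to which every element of $L_\R$ can be produced.

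For $f\in\F\cap L_\R$, the errors $\varepsilon_k=y(k)-1$ satisfy $\varepsilon_0=\varepsilon_1=\varepsilon_2=-1$ and $\sum_{k=0}^5\varepsilon_kx^k=(Bf-1)/(1-x)$. At $x=-1$ this gives $\varepsilon_3-\varepsilon_4+\varepsilon_5=-\frac12$. By the Cauchy--Schwarz inequality $J\ge3+\frac1{12}$, with equality only for $(\varepsilon_3,\varepsilon_4,\varepsilon_5)=\frac16(-1,1,-1)$, that is, for
\[
f^*=\tfrac16x^2(5-3x+x^2).
\]
Here the discriminant is negative, so no weights implement the solution of \eqref{eqQP}. Nonnegativity of the discriminant is a closed condition and $J$ tends to infinity with $f$. Hence the infimum of Problem~\ref{probFull} is strictly larger than $J(f^*)$.

Problem~\ref{probFull} is nevertheless feasible. Both $f=x^2/2$ and $f=x^4/2$ are obtained with $N=\frac12$, weights in $\{0,1\}$ and unit node gains. For both, $Bf$ is coprime to $Q$, so $h$ and $K$ exist as in the last proof. Their midpoint has negative discriminant, so the set of feasible $f$ is not convex.
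\end{example}

\begin{example}[Counting the delays is not enough]\label{exOdd}
Let $G_\R=[1,2]$ and $G_\O=[1,3,5]$. All elements of $L_\R$ and $L_\O$ are now realizable. The condition $y(l)=1$ gives $f=tx+(\frac12-t)x^2$, and
\[
J(f)=2+(t-1)^2+(t-\tfrac12)^2 .
\]
The first part of Problem~\ref{probSplit} selects $t=\frac34$, with value $\frac{17}8$.

Every $h\in L_\O$ is odd, so $h(\im)$ is purely imaginary. By \eqref{eqDead}, the same must hold for
\[
(Bf)(\im)=\tfrac12-2t-\tfrac{\im}{2},
\]
which forces $t=\frac14$. Conversely, for $t=\frac14$ and $h=(3x-x^3)/2$ we have $Bfh=1$ at $1,\pm\im$, so \eqref{eqDead} is solvable. Therefore Problem~\ref{probFull} has an optimal solution, with value $\frac{21}8$, whereas the second part of Problem~\ref{probSplit} is infeasible.

The failure does not come from including $y(l)=1$ in the first part. Without that equation, $J$ is minimized by $f=\frac79x-\frac13x^2$, while \eqref{eqDead} still forces the two coefficients of $f$ to be equal.
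\end{example}

\section{Conclusions}

Writing the closed loop in terms of $f=Ng$ gives short proofs of the polynomial structure of the co-design problem, and of the convexity results of \cite{SDD} for single delays and for link rate bounds, under their original hypotheses. For node rate bounds and $s=0$, the program in the filter coefficients is convex, but in general it gives only a lower bound. It gives the optimal value of a feasible problem when both networks have the tree property and condition (a) or (b) of Proposition~\ref{propEquiv} holds.

\end{document}
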